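\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A sharp Gaussian comparison and the Brascamp--Lieb moment inequality for double-well potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard Gaussian measure weighted by $e^{-V}$, with $V$ convex, is after centering dominated by that Gaussian in the convex order. In 2015, Hariya observed that on the line this persists for some of the double wells $V(x)=\alpha^2|x|^4/2-\beta|x|^2/2$. We prove that the domination holds on $\R^n$, for this $V$ plus an arbitrary convex function, if and only if it holds for $V$ on the line with the single test function $|x|$. The proof rests on a dimension-free comparison theorem for measures whose Gaussian tilts obey a covariance bound that is uniform in the center of the tilt. When all these covariances are at most $\chi I$, it gives domination by $N(0,\frac{\pi}{2}\chi I)$, and $\pi/2$ is optimal. We also find the optimal constant for the Wiener measure weighted by an integrable $e^F$, where $F$ is the sum of a concave functional and a Cameron--Martin Lipschitz one.
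\end{abstract}

\section{Introduction and main results}

Let $Y$ be a standard Gaussian vector in $\R^n$ and $\gamma$ its law. We say that a probability measure $\mu$ on $\R^n$ satisfies $\BL(\sigma)$ if a random vector $X$ with law $\mu$ is integrable and
\begin{align}\label{bl}
 E[\psi(X-E[X])]\le E[\psi(\sigma Y)]\qquad\text{for every convex }\psi:\R^n\to\R .
\end{align}
Suppose that $\mu\propto e^{-V}\gamma$ with $V$ convex. Brascamp and Lieb \cite{bl} proved \eqref{bl} with $\sigma=1$ for $\psi(x)=|a\cdot x|^p$, $p\ge1$. Caffarelli \cite{caf} extended it to convex functions of $a\cdot x$, and Harg\'e \cite{harge} to all convex $\psi$.

Hariya \cite{har} formulated the inequality for linear functionals on the Wiener space. In the appendix of that paper he also gave, for $n=1$, a sufficient condition for $\BL(1)$ that does not require convexity. It applies to the double well
\begin{align}\label{dw}
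 V(x)=\tfrac12\alpha^2|x|^4-\tfrac12\beta|x|^2,\qquad \alpha,\beta>0,
\end{align}
when $\alpha$ is large enough. No multidimensional result for nonconvex potentials is obtained there; see \cite[Remark~A.2]{har}.

We ask for the exact set of parameters for which the double well satisfies $\BL(1)$, and whether this set shrinks when the dimension grows or a convex potential is added. It turns out that the set does not shrink, and that one absolute moment on the line determines it. We deduce this from a general comparison theorem, whose constant is attained in many cases.

For a probability measure $\mu$ on $\R^n$, $t>0$ and $y\in\R^n$, define the probability measure $\mu_{t,y}$ by
\[
 \mu_{t,y}(dx)\propto \exp\bigl(y\cdot x-\tfrac t2|x|^2\bigr)\,\mu(dx).
\]
Our first assumption is:
\begin{itemize}
\item[(A)] there is a continuous function $c:[0,\infty)\to(0,\infty)$ such that $\Cov(\mu_{t,y})\le c(t)I$ for all $t>0$ and $y\in\R^n$.
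\end{itemize}

\begin{thm}\label{t1}
Under \textup{(A)}, the measure $\mu$ satisfies $\BL(\sigma_c)$, where
\begin{align}\label{sigma}
 \sigma_c:=\frac12\int_0^\infty\frac{c(t)}{\sqrt t}\exp\Bigl(-\frac12\int_0^tc(\theta)\,d\theta\Bigr)dt<\infty .
\end{align}
In particular, if \textup{(A)} holds with $c\equiv\chi$, then $\mu$ satisfies $\BL(\sqrt{\pi\chi/2})$.
\end{thm}

The factor $\pi/2$ is optimal in every dimension: take the uniform measure on $\{-1,1\}^n$, for which $\chi=1$, and $\psi(x)=|x_1|$. For $\mu\propto e^{-V}\gamma$ with $V$ convex, the variance inequality of \cite{bl} gives $c(t)=1/(1+t)$. Then $\sigma_c=1$, which is Harg\'e's theorem.

Next let $D\subset\R^n$ be nonempty, open and convex, and let $U:D\to\R$ be a Borel function with $\int_De^{-U}dx<\infty$. We compare $U$ with an even potential $\Omega$ on the line:
\begin{itemize}
\item[(B1)] $\Omega(r)=\int_0^{|r|}\omega(\theta)\,d\theta$, where $\omega:[0,\infty)\to\R$ is continuous and $\liminf_{r\to\infty}\omega(r)>0$;
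\item[(B2)] for every $x\in D$ and every unit vector $e$, the function
\[
 r\mapsto U(x+re)+U(x-re)-2\Omega(r)
\]
is nondecreasing on $\{r\ge0;\ x\pm re\in D\}$.
\end{itemize}
For smooth $U$, (B2) is the modulus of convexity condition of Andrews and Clutterbuck \cite{ac}. It is preserved when a convex function is added to $U$. Note that $\omega$ may take negative values.

\begin{thm}\label{t2}
Assume \textup{(B1)} and \textup{(B2)}, and let $R$ be a real random variable with density proportional to $e^{-\Omega}$. Then $\mu\propto e^{-U}\mathbf 1_D\,dx$ satisfies $\BL(\sigma)$ with
\begin{align}\label{sigmaR}
 \sigma=\sqrt{\pi/2}\;E[|R|].
\end{align}
If $\omega$ is convex and $\omega(0)\le0$, this constant is optimal: $U=\Omega$ satisfies \textup{(B2)} on $\R$, and equality then holds in \eqref{bl} for $\psi(x)=|x|$.
\end{thm}

The question raised above has the following answer.

\begin{thm}\label{t3}
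Let $V$ be given by \eqref{dw}, and let $R$ be a real random variable with density proportional to $e^{-V(r)-r^2/2}$. For each $n\ge1$ the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] for every convex $C:\R^n\to\R$, the measure $\mu\propto e^{-V-C}\gamma$ satisfies $\BL(1)$;
\item[\textup{(ii)}] $E[|R|]\le\sqrt{2/\pi}$.
\end{itemize}
They hold whenever $\alpha^2\ge\pi\beta/4$, and in this sufficient condition $\pi/4$ cannot be replaced by a smaller constant.
\end{thm}

The next two remarks place these results among earlier ones.

\begin{rem}
(1) Assumption (A) implies that $\mu$ is subgaussian. Van Handel \cite{vh}, using a tensorization argument of J.~Liu, showed that every centered $1$-subgaussian law satisfies $\BL(\sigma)$ with an unspecified universal $\sigma$. Davis and Power \cite{dp} found the sharp constant in that theorem for $n=1$. Thus what is new in Theorem~\ref{t1} is the value of the constant in all dimensions, which is what a question about $\BL(1)$ requires. We do not determine the constant for general subgaussian vectors.

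(2) Assumption (A) is a form of the multiscale Bakry--\'Emery criterion of Bauerschmidt and Bodineau \cite{bb}. Two known methods derive explicit versions of \eqref{bl} from it. Stochastic localization, used as in Eldan--Lehec \cite{el}, gives $\sigma^2=\int_0^\infty c(t)^2dt$. The heat flow map of Kim and Milman \cite{km}, estimated as in Mikulincer--Shenfeld \cite{ms}, gives its Lipschitz constant. Both bounds are infinite when $c$ is constant.
\end{rem}

\begin{rem}
(1) Take $n=1$ and $Z=E[e^{-V(Y)}]$ with $V$ as in \eqref{dw}. By Gaussian isoperimetry at the median, any map sending a standard Gaussian vector to $R$ has Lipschitz constant at least $Z$. So a proof of $\BL(1)$ through a contraction, such as that of \cite[Proposition~A.1]{har}, needs $Z\le1$. In contrast, along the curve $\alpha^2=\pi\beta/4$ allowed by Theorem~\ref{t3}, $Z$ grows exponentially in $\beta$.

(2) Buchholz, Cotar and Schweiger \cite{bcs} prove Brascamp--Lieb inequalities for gradient models with even nonconvex potentials that increase at least quadratically on the half-line, a monotonicity that rules out two wells. The potential in Theorem~\ref{t3} is radial. The appendix treats sums of on-site double wells with ferromagnetic coupling. We make no claim about gradient models with double-well interaction.
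\end{rem}

Section~\ref{s2} contains the proof of Theorem~\ref{t1}. Theorems~\ref{t2} and \ref{t3} are proven in Subsections~\ref{s31} and \ref{s32}, and Subsection~\ref{s33} carries Theorem~\ref{t2} to the Wiener space. The appendix applies Theorem~\ref{t1} to spin systems and to some discrete measures.

\medskip
We write $\|\cdot\|$ for the operator norm of a matrix and $\nabla$ for both the gradient and the Jacobian matrix. The letter $N$ denotes a standard normal variable and $\Phi$ its distribution function. Let $\mathcal C$ be the set of convex $C^2$-functions on $\R^n$ with bounded first and second derivatives. It is enough to verify \eqref{bl} for $\psi\in\mathcal C$. Indeed, a convex function is an increasing limit of maxima of finitely many affine functions, and each such maximum is the uniform limit of its mollifications.

\section{Proof of Theorem~\ref{t1}}\label{s2}

Assume (A) throughout this section. If $X'$ is an independent copy of $X$, then
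\[
 E\bigl[|X-X'|^2e^{-t(|X|^2+|X'|^2)/2}\bigr]\le2\tr\Cov(\mu_{t,0})\le 2nc(t).
\]
Letting $t\to0$ shows that $X$ is square integrable. Since (A) is invariant under translations, we may suppose $E[X]=0$. Take $Y$ independent of $X$ and put $X_s=X+\sqrt sY$ for $s>0$.

We shall use three positive functions of $s>0$:
\begin{gather*}
 q(s)=\frac1{\sqrt s}\exp\Bigl(-\frac12\int_0^{1/s}c(t)\,dt\Bigr),\qquad
 k(s)=\int_s^\infty\frac{c(1/u)q(u)}{2u}\,du,\\
 m(s)=sq(s)+k(s).
\end{gather*}
The integral \eqref{sigma} converges at $0$ because $c$ is continuous, and its part over $[1,\infty)$ contributes at most $1$ to $\sigma_c$. The substitution $t=1/u$ shows that $k(s)$ is the expression \eqref{sigma} with the integral restricted to $(0,1/s)$. Hence
\begin{align}\label{mlim}
 \lim_{s\to0}m(s)=\sigma_c,\qquad \lim_{s\to\infty}\frac{m(s)}{\sqrt s}=1 .
\end{align}
Differentiation gives
\begin{align}\label{qm}
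 \frac{q'(s)}{q(s)}=\frac12\Bigl(\frac{c(1/s)}{s^2}-\frac1s\Bigr),\qquad m'(s)=\frac{q(s)}2 .
\end{align}

\subsection{Reduction to a covariance inequality}

We show that $X_s/m(s)$ increases with $s$ in the convex order. The estimate needed for this is the following one, proven in the next subsection.

\begin{prop}\label{pkey}
For every $s>0$ and $f\in\mathcal C$,
\[
 E[X\cdot\nabla f(X_s)]\le\frac{k(s)}{q(s)}\,E[\Delta f(X_s)] .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t1}]
Gaussian integration by parts gives $E[Y\cdot\nabla f(X_s)]=\sqrt s\,E[\Delta f(X_s)]$. Together with Proposition~\ref{pkey}, this yields
\begin{align}\label{stein}
 E[X_s\cdot\nabla f(X_s)]\le\frac{m(s)}{q(s)}\,E[\Delta f(X_s)],\qquad f\in\mathcal C .
\end{align}
Let $\psi\in\mathcal C$ and $\Psi(s)=E[\psi(X_s/m(s))]$. For a fixed $s$, set $f=\psi(\cdot/m(s))$. By \eqref{qm} and \eqref{stein},
\begin{align*}
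 \Psi'(s)&=E\Bigl[\Bigl(\frac{Y}{2\sqrt s}-\frac{m'(s)}{m(s)}X_s\Bigr)\cdot\nabla f(X_s)\Bigr]\\
 &=\frac12E[\Delta f(X_s)]-\frac{q(s)}{2m(s)}E[X_s\cdot\nabla f(X_s)]\ge0 .
\end{align*}
By \eqref{mlim}, $X_s/m(s)$ converges in $L^1$ to $X/\sigma_c$ as $s\to0$, and to $Y$ as $s\to\infty$. As $\psi$ is Lipschitz, we get $E[\psi(X/\sigma_c)]\le E[\psi(Y)]$. The class $\mathcal C$ is invariant under dilations, so the theorem follows.
\end{proof}

\subsection{Proof of Proposition~\ref{pkey}}

Let $p_u$ be the density of $X_u$. It is smooth and positive, and $\partial_up_u=\frac12\Delta p_u$. The conditional law of $X$ given $X_u=x$ is $\mu_{1/u,x/u}$; denote its mean by $b_u(x)$ and its covariance by $A_u(x)$. Differentiating under the integral sign, we have
\begin{align}\label{tweedie}
 b_u(x)=x+u\nabla\log p_u(x),\qquad \nabla b_u=\frac{A_u}u,\qquad
 \nabla^2\log p_u=\frac{A_u}{u^2}-\frac Iu .
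\end{align}
By (A), $0\le A_u\le c(1/u)I$. Thus $\nabla\log p_u$ is globally Lipschitz, locally uniformly in $u>0$. For fixed $s>0$, the equation
\[
 \partial_u\Theta_u=-\tfrac12\nabla\log p_u(\Theta_u),\quad u\ge s,\qquad \Theta_s(x)=x,
\]
therefore defines smooth diffeomorphisms $\Theta_u$ of $\R^n$. Set $K_u=(\nabla\Theta_u)^{-1}$. This is the flow of \cite{km}, and the first lemma is the usual estimate for it (cf.~\cite{ms}).

\begin{lem}\label{lflow}
For $u\ge s$, the vector $\Theta_u(X_s)$ has the law of $X_u$. Moreover, $\|K_u(x)\|\le q(u)/q(s)$ for all $x$.
\end{lem}

\begin{proof}
By the heat equation, $\partial_u\{\log p_u(\Theta_u)\}=\frac12\Delta\log p_u(\Theta_u)$. By Liouville's formula, $\partial_u\log\det\nabla\Theta_u$ is the negative of this. Hence $p_u(\Theta_u)\det\nabla\Theta_u=p_s$, which is the first assertion. Next, \eqref{tweedie} gives
\begin{align}\label{K}
 \partial_uK_u=\frac12K_u\Bigl(\frac{A_u(\Theta_u)}{u^2}-\frac Iu\Bigr),\qquad K_s=I .
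\end{align}
By \eqref{qm}, for every $a\in\R^n$ we have $\partial_u|K_u^{\top}a|^2\le2(q'(u)/q(u))|K_u^{\top}a|^2$. Integrating proves the second assertion.
\end{proof}

The second lemma is an exact formula for the left-hand side in Proposition~\ref{pkey}. From here on, $\nabla f$, $\nabla^2f$, $\Theta_u$ and $K_u$ are evaluated at $X_s$ inside expectations.

\begin{lem}\label{lid}
For every $f\in\mathcal C$,
\[
 E[X\cdot\nabla f]=\lim_{S\to\infty}\int_s^S\frac1{2u}\,E\bigl[\tr\bigl(\nabla^2f\,K_u\,A_u(\Theta_u)\bigr)\bigr]\,du .
\]
\end{lem}

\begin{proof}
Put
\[
 J(u)=E[b_u(\Theta_u)\cdot\nabla f],\qquad T(u)=E[\tr(\nabla^2f\,K_u)] .
\]
Then $J(s)=E[X\cdot\nabla f]$. The vector field $g_u=\nabla f\circ\Theta_u^{-1}$ is bounded and has a bounded Jacobian, and $(\operatorname{div}g_u)\circ\Theta_u=\tr(\nabla^2f\,K_u)$. Since $p_u$ and $\nabla p_u$ are integrable, Lemma~\ref{lflow} and integration by parts give
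\begin{align}\label{ibp}
 E[\nabla\log p_u(\Theta_u)\cdot\nabla f]=\int\nabla p_u\cdot g_u\,dx=-T(u).
\end{align}
By \eqref{tweedie}, it follows that $J(u)=E[\Theta_u\cdot\nabla f]-uT(u)$.

We may differentiate under these expectations. Indeed, locally uniformly in $u$, $\partial_u\Theta_u(x)$ grows at most linearly in $x$ and $\partial_uK_u$ is bounded. By \eqref{ibp}, the derivative of $E[\Theta_u\cdot\nabla f]$ is $T(u)/2$. By \eqref{K},
\[
 uT'(u)=\frac1{2u}E\bigl[\tr\bigl(\nabla^2f\,K_u\,A_u(\Theta_u)\bigr)\bigr]-\frac{T(u)}2 .
\]
The multiples of $T(u)$ cancel, and we are left with
\[
 J'(u)=-\frac1{2u}E\bigl[\tr\bigl(\nabla^2f\,K_u\,A_u(\Theta_u)\bigr)\bigr].
\]

It remains to see that $J(u)\to0$ as $u\to\infty$. The vector $b_u(X_u)$ is centered, and $b_u$ has Lipschitz constant at most $c(1/u)/u$. Hence
\[
 E\bigl[|b_u(X_u)|^2\bigr]\le E\bigl[|b_u(X_u)-b_u(0)|^2\bigr]\le\frac{c(1/u)^2}{u^2}\bigl(E[|X|^2]+nu\bigr)\to0 .
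\]
Since $\nabla f$ is bounded and $\Theta_u(X_s)$ has the law of $X_u$, this completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pkey}]
If $H$ is positive semidefinite, then $\tr(HM)\le\|M\|\tr H$ for every square matrix $M$, symmetric or not. So Lemma~\ref{lflow} gives
\[
 \tr\bigl(\nabla^2f\,K_u\,A_u(\Theta_u)\bigr)\le\frac{q(u)}{q(s)}\,c(1/u)\,\Delta f .
\]
Insert this in Lemma~\ref{lid} and recall the definition of $k$.
\end{proof}

\begin{rem}
Passing from an inequality like \eqref{stein} to a Gaussian comparison by interpolation is a familiar device; see, e.g., \cite{npv}. The sharp constant comes from Lemma~\ref{lid} and from the choice of the normalization $m$. To see why no step wastes anything, let $n=1$ and let $\mu$ be even, with the variance of $\mu_{t,y}$ largest at $y=0$ and equal to $c(t)$ there. The flow fixes the origin, and the bounds on $A_u$ and $K_u$ are equalities at that point. The second derivative of $|x|$ is concentrated at the same point.
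\end{rem}

\section{Nonconvex potentials and the Wiener space}

\subsection{Proof of Theorem~\ref{t2}}\label{s31}

Theorem~\ref{t2} follows from Theorem~\ref{t1} and the next bound.

\begin{prop}\label{pcov}
Under \textup{(B1)} and \textup{(B2)}, assumption \textup{(A)} holds with
\[
 c(t)=\frac{E[R^2e^{-tR^2/2}]}{E[e^{-tR^2/2}]} .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{t2}]
For this $c$ we have $\exp(-\frac12\int_0^tc)=E[e^{-tR^2/2}]$. Hence
\[
 \sigma_c=\frac12E\Bigl[R^2\int_0^\infty t^{-1/2}e^{-tR^2/2}\,dt\Bigr]=\sqrt{\pi/2}\;E[|R|].
\]
Now let $\omega$ be convex with $\omega(0)\le0$. To verify (B2) for $U=\Omega$, it suffices to show $\Omega'(x+r)-\Omega'(x-r)\ge2\omega(r)$ for $x\ge0$ and $0<r\ne x$. If $x<r$, the left-hand side is $\omega(r+x)+\omega(r-x)$, and convexity applies. If $x>r$, it is
\[
 \omega(x+r)-\omega(x-r)\ge\omega(2r)-\omega(0)\ge\omega(2r)+\omega(0)\ge2\omega(r).
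\]
Equality for $\psi(x)=|x|$ holds because $E[R]=0$ and $E[|N|]=\sqrt{2/\pi}$.
\end{proof}

Proposition~\ref{pcov} expresses a known principle: a modulus of convexity propagates along the heat flow. The reflection coupling argument below is due to Conforti \cite{con}. Time-dependent moduli are treated by Chaintron, Conforti and Eichinger \cite[Theorem~2.2 and Lemma~2.8]{cce}. We include a proof because our $U$ and $\Omega$ do not have the regularity assumed there.

\begin{lem}\label{lred}
It suffices to prove Proposition~\ref{pcov} when $\omega$ is bounded and $p:=e^{-U}\mathbf 1_D$ belongs to $C_c^\infty(\R^n)$.
\end{lem}

\begin{proof}
By (B1), $\omega$ is bounded below. Replacing it by $\min\{\omega,M\}$ with $M>0$ preserves (B1) and (B2). For each $t>0$, the corresponding values of $c(t)$ converge to the original one as $M\to\infty$. So we may take $\omega$ bounded.

We claim that $U$ is locally bounded. By (B2),
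\begin{align}\label{mid}
 2U(x)\le U(x+a)+U(x-a)-2\Omega(|a|)\qquad\text{if }x\pm a\in D .
\end{align}
Let the ball $B(x_0,2\rho)$ lie in $D$. Choose $M$ so that $\{U>M\}\cap B(x_0,2\rho)$ has less than half the volume of $B(0,\rho)$. For each $x\in B(x_0,\rho)$ there is then an $a\in B(0,\rho)$ with $U(x\pm a)\le M$. By \eqref{mid}, $U$ is bounded above on $B(x_0,\rho)$. Using \eqref{mid} with $x=x_0$, it is also bounded below there.

Let $\eta_\varepsilon$ be the standard mollifier of radius $\varepsilon$, which is log-concave. Let $D_\varepsilon$ be the convex set of points $x$ with $|x|<1/\varepsilon$ and $\operatorname{dist}(x,D^c)>3\varepsilon$. Put
\[
 p^\varepsilon=(\mathbf 1_{D_\varepsilon}*\eta_\varepsilon)\,e^{-U*\eta_\varepsilon},
\]
with the value $0$ where the first factor vanishes. Then $p^\varepsilon\in C_c^\infty(\R^n)$. The first factor is log-concave by Pr\'ekopa's theorem \cite{pre}, and (B2) is preserved by averaging translates. Hence $-\log p^\varepsilon$ satisfies (B2) on the open convex set $\{p^\varepsilon>0\}$.

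As $\varepsilon\to0$, we have $p^\varepsilon\to p$ a.e. By Jensen's inequality $p^\varepsilon\le p*\eta_\varepsilon$, so the convergence holds in $L^1$. Since $(1+|x|^2)e^{y\cdot x-t|x|^2/2}$ is bounded, the tilted covariances converge as well.
\end{proof}

We now work under the conditions of Lemma~\ref{lred}. Let $P_s$ denote the heat semigroup, on $\R^n$ or on $\R$, and set
\[
 v_s=-\nabla\log P_sp,\qquad \omega_s=-(\log P_se^{-\Omega})' .
\]
These solve Burgers' equation:
\begin{align}\label{burgers}
 \partial_sv_s=\tfrac12\Delta v_s-(v_s\cdot\nabla)v_s,\qquad
 \partial_s\omega_s=\tfrac12\omega_s''-\omega_s\omega_s' .
\end{align}

\begin{lem}\label{lprop}
For $S>0$, $x\in\R^n$, $r>0$ and any unit vector $e$,
\[
 \bigl(v_S(x+re)-v_S(x-re)\bigr)\cdot e\ge2\omega_S(r).
\]
\end{lem}

\begin{proof}
We first record some properties of $\omega_s=P_s(\Omega'e^{-\Omega})/P_se^{-\Omega}$. It is odd and bounded by $\sup|\omega|$, and as $s\to0$ it converges to $\omega$ locally uniformly on $(0,\infty)$. Gaussian integration by parts gives
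\[
 \omega_s'(a)=\omega_s(a)^2+\frac{E\bigl[N\,\Omega'(a+\sqrt sN)\,e^{-\Omega(a+\sqrt sN)}\bigr]}{\sqrt s\,E\bigl[e^{-\Omega(a+\sqrt sN)}\bigr]} .
\]
As $\Omega$ is Lipschitz, there is a constant $M$ such that
\begin{align}\label{omb}
 |\omega_s'(a)|\le M/\sqrt s,\qquad 0<s\le S,\ a\in\R .
\end{align}

Since $p$ has compact support, \eqref{tweedie} shows that $v_s$ is Lipschitz, uniformly for $s$ away from $0$. With $B$ an $n$-dimensional Brownian motion, solve for $\tau<S$
\begin{align*}
 d\xi_\tau&=-v_{S-\tau}(\xi_\tau)\,d\tau+dB_\tau, & \xi_0&=x+re,\\
 d\xi'_\tau&=-v_{S-\tau}(\xi'_\tau)\,d\tau+(I-2e_\tau e_\tau^\top)\,dB_\tau, & \xi'_0&=x-re,
\end{align*}
where $\xi_\tau-\xi'_\tau=2r_\tau e_\tau$ with $r_\tau>0$ and $|e_\tau|=1$. The second equation is used up to the meeting time $\zeta$, after which $\xi'=\xi$. We put $\zeta=S$ if the paths do not meet before $S$.

Each of $\xi,\xi'$ has the law of a Brownian motion on $[0,S]$ weighted by a constant times the value of $p$ at its endpoint. So they have limits $\xi_S,\xi_S'\in D$, and $v_{S-\tau}(\xi_\tau)\to\nabla U(\xi_S)$ as $\tau\to S$. Moreover,
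\[
 v_{S-\tau}(\xi_\tau)=E[\nabla U(\xi_S)\mid\xi_\theta,\ \theta\le\tau].
\]
Here $\nabla U(\xi_S)$ is square integrable, because $|\nabla p|^2\le2p\sup\|\nabla^2p\|$. The same holds for $\xi'$. By Doob's inequality,
\[
 \delta_\tau:=v_{S-\tau}(\xi_\tau)-v_{S-\tau}(\xi'_\tau)\quad\text{satisfies}\quad E\Bigl[\sup_{\tau<S}|\delta_\tau|^2\Bigr]<\infty .
\]

By \eqref{burgers} and It\^o's formula, $\delta$ is a local martingale. For $\tau<\zeta$, the noise in $\xi-\xi'$ is radial, so that
\[
 dr_\tau=e_\tau\cdot dB_\tau-\tfrac12\,\delta_\tau\cdot e_\tau\,d\tau,\qquad
 de_\tau=-\frac{\delta_\tau-(\delta_\tau\cdot e_\tau)e_\tau}{2r_\tau}\,d\tau .
\]
Using \eqref{burgers} again, we find that $G_\tau:=\delta_\tau\cdot e_\tau-2\omega_{S-\tau}(r_\tau)$ has drift
\[
 \omega_{S-\tau}'(r_\tau)\,G_\tau-\frac{|\delta_\tau|^2-(\delta_\tau\cdot e_\tau)^2}{2r_\tau}.
\]
Hence $\widetilde G_\tau:=G_\tau\exp(-\int_0^\tau\omega'_{S-\theta}(r_\theta)\,d\theta)$ is a local supermartingale on $[0,\zeta)$. By \eqref{omb} and the bound on $\delta$, it is dominated by an integrable random variable. To obtain $G_0\ge0$, which is the assertion, it is therefore enough to show that $G_\tau$ has a nonnegative limit as $\tau\uparrow\zeta$.

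On $\{\zeta<S\}$ the limit is $0$. On $\{\zeta=S\}$ we have $r_S>0$ a.s. To see this, continue the equation for $r_\tau$ after $\zeta$ with a fixed unit vector in place of $e_\tau$. The result is a Brownian motion plus an adapted drift that is a.s.\ bounded. Its law is absolutely continuous with respect to that of Brownian motion \cite[Theorem~7.4]{ls}, so it a.s.\ does not vanish at time $S$. On $\{\zeta=S\}$ the limit is thus
\[
 \bigl(\nabla U(\xi_S)-\nabla U(\xi'_S)\bigr)\cdot e_S-2\omega(r_S),
\]
which is nonnegative by (B2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pcov}]
Divide the inequality of Lemma~\ref{lprop} by $2r$ and let $r\to0$. This gives $\nabla v_S(x)\ge\omega_S'(0)I$. With $t=1/S$, the last identity in \eqref{tweedie}, applied to $\mu$ and to the law of $R$, reads
\[
 \nabla v_S(x)=tI-t^2\Cov(\mu_{t,tx}),\qquad \omega_S'(0)=t-t^2c(t).
\]
The proposition follows.
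\end{proof}

\begin{exm}
Let $\mu$ have a log-concave density on a convex domain of diameter $\ell$. Then (B2) holds with $\omega(r)=M\max\{r-\ell/2,0\}$ for every $M>0$. As $M\to\infty$ we have $E[|R|]\to\ell/4$, so $\mu$ satisfies $\BL(\ell\sqrt{\pi/32})$. The uniform measure on an interval shows that this is optimal.
\end{exm}

\subsection{Proof of Theorem~\ref{t3}}\label{s32}

\begin{proof}[Proof of Theorem~\ref{t3}]
Take $\Omega(r)=r^2/2+V(r)$, so that $\omega(r)=2\alpha^2r^3+(1-\beta)r$. For $|e|=1$,
\[
 |x+re|^4+|x-re|^4-2r^4=2|x|^4+4r^2|x|^2+8r^2(x\cdot e)^2
\]
is nondecreasing in $r\ge0$, while $|x+re|^2+|x-re|^2-2r^2$ is constant in $r$. Hence $U(x)=|x|^2/2+V(x)+C(x)$ satisfies (B2), and Theorem~\ref{t2} shows that (ii) implies (i).

For the converse, take $C(x)=M\sum_{i\ge2}x_i^2$ and $\psi(x)=|x_1|$. The first marginal of $\mu$ is symmetric and converges weakly to the law of $R$ as $M\to\infty$. So (i) implies (ii).

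Next suppose that $a:=E[|R|]>\sqrt{2/\pi}$. We show that $\alpha^2<\pi\beta/4$. The density of $R$ is $\rho=e^{-V}\Phi'/Z$ with $Z=E[e^{-V(N)}]$. On $[0,\infty)$ the ratio $\rho/\Phi'$ starts from $1/Z$, increases, and then decreases to $0$. If $Z\le1$, there would be an $r_0>0$ with
\[
 (|r|-r_0)\bigl(\rho(r)-\Phi'(r)\bigr)\le0\qquad\text{for all }r\in\R,
\]
and integration would give $a\le\sqrt{2/\pi}$. Therefore $Z>1$, and $2\rho(0)=\sqrt{2/\pi}/Z<a$. Since $\rho'=-\omega\rho$ on $(0,\infty)$, we have $E[\omega(|R|)]=2\rho(0)$. With Jensen's inequality this gives
\[
 2\alpha^2a^3\le2\alpha^2E[|R|^3]=(\beta-1)a+2\rho(0)<\beta a .
\]
Thus $\alpha^2<\beta/(2a^2)<\pi\beta/4$.

Finally let $\alpha^2=\kappa\beta$ with $0<\kappa<\pi/4$. By Laplace's method, $|R|$ converges in law to the constant $(2\kappa)^{-1/2}>\sqrt{2/\pi}$ as $\beta\to\infty$. So (ii) fails for large $\beta$.
\end{proof}

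\subsection{The inequality on the Wiener space}\label{s33}

Let $\W$ be the space of continuous paths $[0,1]\to\R^d$ starting from $0$, with the supremum norm $|\cdot|_\W$. Let $\HH$ be the Cameron--Martin space, $\mathbb P$ the Wiener measure with expectation $\mathbb E$, and $W$ the coordinate process. We regard $\W^*$ as a subspace of $\HH$.

\begin{thm}\label{tw}
Let $\Omega$ satisfy \textup{(B1)} and let $\sigma$ be given by \eqref{sigmaR}. Let $F:\W\to\R$ be a Borel function such that:
\begin{itemize}
\item[\textup{(C1)}] $\mathbb E[e^{F(W)}]<\infty$;
\item[\textup{(C2)}] for all $w\in\W$ and $h\in\HH$ with $|h|_\HH=1$, the function $r\mapsto r^2-F(w+rh)-F(w-rh)-2\Omega(r)$ is nondecreasing on $[0,\infty)$.
\end{itemize}
Let $\mathbb Q\propto e^F\mathbb P$ be the corresponding probability measure. Then $|W|_\W$ is $\mathbb Q$-integrable, and for every continuous convex $\psi:\W\to\R$,
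\begin{align}\label{blw}
 \mathbb E_{\mathbb Q}\bigl[\psi(W-\mathbb E_{\mathbb Q}[W])\bigr]\le\mathbb E[\psi(\sigma W)] .
\end{align}
In particular, let a Borel function $F=F_0+F_1$ satisfy \textup{(C1)}, where $F_0$ is concave and $|F_1(w+h)-F_1(w)|\le L|h|_\HH$ for all $w\in\W$, $h\in\HH$. Then \eqref{blw} holds with
\begin{align}\label{sigmaL}
 \sigma=\sqrt{\frac\pi2}\Bigl(L+\frac{\Phi'(L)}{\Phi(L)}\Bigr),
\end{align}
and this constant is optimal for every $L\ge0$.
\end{thm}

For $L=0$ the constant is $1$, and taking for $\psi$ a function of one linear functional recovers \cite[Theorem~3.1]{har}.

\begin{proof}
First note that in a fixed dimension, $\BL(\sigma)$ is preserved under weak convergence. Indeed, along a convergent sequence the covariances are bounded by $\sigma^2I$, so tightness forces the means to be bounded. The second moments are then bounded, and \eqref{bl} passes to the limit for $\psi\in\mathcal C$.

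Let $\{l_i\}_{i\ge1}\subset\W^*$ be an orthonormal basis of $\HH$. Put $\xi_i=\langle l_i,W\rangle$ and $W^{(n)}=W-\sum_{i\le n}\xi_il_i$. Under $\mathbb P$, the vector $(\xi_1,\dots,\xi_n)$ is independent of $W^{(n)}$. Under $\mathbb Q$, its conditional density given $W^{(n)}=w$ is therefore proportional to $e^{-U}$, where
\[
 U(x)=\tfrac12|x|^2-F\Bigl(w+\sum_{i\le n}x_il_i\Bigr).
\]
By (C1), $e^{-U}$ is integrable for almost every $w$. By (C2), $U$ satisfies (B2). So for $j\le n$, Theorem~\ref{t2} shows that the conditional law of $(\xi_1,\dots,\xi_j)$ given $W^{(n)}$ satisfies $\BL(\sigma)$ almost surely.

Up to null sets, $W^{(n)}$ generates the same $\sigma$-field as $\{\xi_i\}_{i>n}$. The tail $\sigma$-field of this sequence is trivial under $\mathbb P$, hence under $\mathbb Q$. By reverse martingale convergence, the above conditional laws a.s.\ converge weakly, as $n\to\infty$, to the $\mathbb Q$-law of $(\xi_1,\dots,\xi_j)$. That law therefore satisfies $\BL(\sigma)$.

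Every finite subset of $\W^*$ lies in the span of the first elements of such a basis. Writing the norm as a countable supremum of linear functionals, we get $E[|W'-W''|_\W]\le2\sigma\,\mathbb E[|W|_\W]$ for independent $W',W''$ with law $\mathbb Q$. Hence $|W|_\W$ is $\mathbb Q$-integrable, and \eqref{blw} holds for maxima of finitely many continuous affine functions. Since $\W$ is separable, every continuous convex $\psi$ is an increasing limit of such maxima. This proves \eqref{blw}.

If $F=F_0+F_1$, then (C2) holds with $\omega(r)=r-L$. In this case $|R|$ is distributed as $L+N$ conditioned to be positive, which gives \eqref{sigmaL}. Equality holds for $F(w)=L|\langle l_1,w\rangle|$ and $\psi(w)=|\langle l_1,w\rangle|$.
\end{proof}

\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}
\setcounter{prop}{0}
\setcounter{exm}{0}

Assumption (A) requires no density and is stable under products. We use it here for measures to which Theorem~\ref{t2} either does not apply or need not give a bound uniform in $n$.

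Let $\lambda$ be either $\delta_{-1}+\delta_1$ or $e^{-ar^4+br^2}dr$ with $a>0$, $b\in\R$. Let $J$ be a symmetric $n\times n$ matrix with nonnegative entries. For $h\in\R^n$, consider the ferromagnetic Ising or $\varphi^4$ measure
\[
 \mu^h(dx)\propto\exp\bigl(\tfrac12x\cdot Jx+h\cdot x\bigr)\prod_{i=1}^n\lambda(dx_i).
\]
Let $\chi$ be the largest eigenvalue of $\Cov(\mu^0)$.

\begin{prop}
For every $h\in\R^n$, with coordinates of arbitrary signs, $\mu^h$ satisfies $\BL(\sqrt{\pi\chi/2})$.
\end{prop}

At $h=0$, quadratic test functions show that no $\sigma<\sqrt\chi$ is possible. For Ising spins with $J=0$ and $h=0$, the stated constant is attained.

\begin{proof}
We bound the covariances as Bauerschmidt and Dagallier do in \cite{bd}. For every model of the above form and all $h,i,j$,
\[
 0\le\Cov(\mu^h)_{ij}\le\Cov(\mu^0)_{ij}.
\]
The first inequality is the FKG inequality. The second is due to Ding, Song and Sun \cite{dss} for Ising spins, and is extended to $\varphi^4$ spins in \cite{bd}.

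The tilt $(\mu^h)_{t,y}$ is a model of the same form with field $h+y$. For Ising spins $t$ has no effect. For $\varphi^4$ spins it replaces $b$ by $b-t/2$, which by Griffiths' second inequality does not increase the zero-field two-point function. Hence for a unit vector $e$,
\[
 e\cdot\Cov\bigl((\mu^h)_{t,y}\bigr)e\le\sum_{i,j}|e_i||e_j|\Cov(\mu^0)_{ij}\le\chi ,
\]
and Theorem~\ref{t1} applies with $c\equiv\chi$.
\end{proof}

\begin{exm}
Let $X$ be the edge indicator vector of a weighted random spanning tree of a finite connected multigraph. Every tilt is again a weighted spanning tree measure, so its edges are pairwise negatively correlated \cite[Chapter~4]{lp}. The number of edges in a spanning tree is fixed, so each row of the covariance matrix sums to zero. The absolute values in a row thus sum to twice the diagonal entry, which is at most $1/2$. Hence (A) holds with $c\equiv1/2$, and the law of $X$ satisfies $\BL(\sqrt\pi/2)$. Two parallel edges attain this constant.
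\end{exm}

\begin{exm}
If the support of $\mu$ has diameter $\ell\in(0,\infty)$, then (A) holds with $c\equiv\ell^2/4$. So $\mu$ satisfies $\BL(\ell\sqrt{\pi/8})$ in any dimension. Two atoms of equal mass attain this constant.
\end{exm}

\end{document}
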